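# A Tight Logarithmic Limit on the Measurements Saved by Overlapping Local Attack Detectors in Generic Bounded-Degree Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many agents of a second-order consensus network must be monitored so that local observers detect every attack on at most $f$ agents. Each observer knows the equations of at most $s$ agents and treats the rest of the network as an unknown input. Observers share noise-free measurements but do not exchange estimates. For almost all edge weights, we determine the cost of the best partition into clusters within a factor of three. For the same weights, any scheme with $\mu$ monitored agents, however many overlapping observers it uses, yields a set of $(1+o(1))\mu\ln s$ agents whose removal leaves components of size at most $s$. On bounded-degree graphs, overlap therefore saves at most a factor $O(\log s)$ over partitioning. This order is attained. For every fixed $\Delta\ge3$ we construct $\Delta$-regular networks on which, for all positive weights, overlapping observers detect every attack on $\Delta-1$ agents by monitoring a fraction $O(1/\log s)$ of the agents. Every partition of these networks must monitor a quarter of the agents to detect a single attacker.

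## I. Introduction

Model-based attack detection becomes scalable when each detector uses only a small part of the network model. Bahrami and Jafarnejadsani [1] follow this principle for consensus networks. They partition the agents into clusters and place unknown-input observers in each cluster. A local alarm triggers a topology switch, which alerts a central observer. Their condition for local detection [1, Prop. III.2] requires the monitoring agent to have at least as many neighbors as its cluster has inter-cluster edges and compromised agents together. They leave open how far the number of local measurements can be reduced, possibly by adding observers. This paper determines the order of the largest possible reduction.

*Literature review:* When a detector knows the whole model, detectability is governed by invariant zeros, linkings and connectivity [2], [3]. Under topology switching, one or two monitored agents can suffice against several kinds of zero-dynamics attack (ZDA) [4]. Detectors with limited model knowledge appear in [5], where monitors are selected by set cover. The scheme in [6] uses overlapping two-hop models and measures every agent. Centralized and decentralized detectors are compared in [7] for a given partition and given sensors.

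The closest tools come from structural fault diagnosis. There, residuals correspond to minimal structurally overdetermined sets of equations [8], and algorithms place sensors [9] or select such sets for distributed diagnosers [10]. The circuits used below are the algebraic version of these sets. To our knowledge, earlier work gives no lower bound over all sensor placements and all overlapping models of a given size, and does not determine the worst-case loss from partitioning.

We also use graph fragmentability [11], the random-order partitioning of Calinescu, Karloff and Rabani [12], and the propagation rule of zero forcing [13]. A fault-tolerant version of that rule is studied in [14].

*Statement of contributions:* All results concern exact detectability on a fixed undirected graph, by observers that do not exchange estimates.

1. For almost all weights, the cost of partitioning is within a factor of three of the centralized cost plus the least number of boundary agents (Proposition III.5).
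2. For almost all weights, we bound the cost of every local scheme from below by a vertex separator (Theorem III.6). With bounded degree, no scheme beats the best partition by more than $O(\log s)$.
3. A construction attains this order for every fixed degree $\Delta\ge3$, every $1\le f<\Delta$ and all positive weights (Theorem III.7). In particular, a network with no good clustering can be protected locally by monitoring an arbitrarily small fraction of its agents.

Section II formulates the problem and Section III states the results. Section IV treats expanders and lattices, and shows that the lower bounds need an assumption on the weights. Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Preliminaries

**Notation.** We write $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $\mathbb R(\lambda)$ for the field of rational functions. The restriction of a vector to $S$ is $x_S$, and $A[R,C]$ is the submatrix with rows $R$ and columns $C$. A signal is nonzero if it does not vanish identically.

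**Graph theory.** Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N\ge2$ agents. It has positive edge weights $a_{ij}$, Laplacian $\mathcal L$ and maximum degree at most $\Delta$. The set $\mathcal N[W]$ consists of $W$ and its neighbors, and $\partial W=\mathcal N[W]\setminus W$. The girth is the length of a shortest cycle. In a partition of $\mathcal V$ into clusters, a *boundary agent* is one with a neighbor in another cluster.

**Definition II.1 (Partition and separator numbers).** Let $b(s)$ be the least number of boundary agents in a partition into clusters of size at most $s$. Let $\kappa(s)$ be the least number of agents whose removal leaves components of size at most $s$.

Taking these components and the individual removed agents as clusters gives
$$b(s)\le(\Delta+1)\kappa(s).\tag{1}$$

### B. Problem Statement

**System model.** We use the dynamics of [1] in the normal mode, which lasts until a local observer raises an alarm. With gains $\alpha,\gamma>0$, the positions satisfy $\ddot x+\gamma\dot x+\alpha\mathcal Lx=u$. We write this as
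$$\mathsf Dx=u,\qquad \mathsf D=D(d/dt),\qquad D(\lambda)=(\lambda^2+\gamma\lambda)I+\alpha\mathcal L.\tag{2}$$
A trajectory is a $C^2$ function $x:[0,\infty)\to\mathbb R^N$. Note that $D_{ij}\ne0$ exactly when $j\in\mathcal N[i]$.

**Adversary model.** The attack $u$ is a continuous signal with at most $f\ge1$ nonzero components, and the initial state is arbitrary. This covers ZDAs and the actuator part of covert attacks.

**Assumption 1 (Local observers).** A *scheme* consists of a set $\mathcal M\subseteq\mathcal V$ of monitored agents and a family of sets $S\subseteq\mathcal V$, called *models*, with one observer for each model.

1. The positions $x_{\mathcal M}$, and hence the corresponding velocities, are measured exactly and cannot be altered. Every observer may read them.
2. The observer with model $S$ knows the rows of (2) indexed by $S$. The motion of unmonitored agents outside $S$ is an unknown input to it.
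3. Observers do not exchange estimates.

The local observers of [1] are a special case, since they read measurements only within their clusters. Observers that do pool their estimates can be counted as one observer whose model is the union of theirs.

**Definition II.2 (Secure scheme).** The observer with model $S$ *accepts* a trajectory $x$ if some trajectory $z$ satisfies
$$z_{\mathcal M}=x_{\mathcal M},\qquad(\mathsf Dz)_S=0.\tag{3}$$
A scheme is *$f$-secure* if no trajectory produced by a nonzero attack on at most $f$ agents is accepted by all its observers.

An observer that is free of false alarms for all unknown inputs must stay silent whenever (3) holds. Our lower bounds therefore apply to nonlinear observers as well.

Let $m_f(s)$ be the least $|\mathcal M|$ among $f$-secure schemes whose models have size at most $s$. The number of observers is unrestricted. Let $p_f(s)$ be the same minimum when the models must partition $\mathcal V$. Monitoring every agent is always secure, so both minima exist. A trajectory accepted by the model $\mathcal V$ is accepted by every model. Hence $m_f(N)$ is the cost of a single centralized observer, and
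$$m_f(N)\le m_f(s)\le p_f(s).\tag{4}$$
All three quantities are nondecreasing in $f$.

**Problem 1 (Cost of partitioning).** Determine $p_f(s)$ from the graph and the centralized cost.

**Problem 2 (Largest improvement).** Determine how large $p_f(s)/m_f(s)$ can be.

## III. Measurement Cost of Local Attack Detection

### A. Attacks Missed by All Local Observers

Fix $\mathcal M$. A set $W\subseteq\mathcal V$ is a *circuit* if the rows of $D[W,\mathcal V\setminus\mathcal M]$ form a minimal linearly dependent set over $\mathbb R(\lambda)$. Their dependence eliminates all unmonitored states and so defines a residual.

**Proposition III.1 (Undetected shift of the consensus value).** Suppose that agent $v$ lies in no circuit that is contained in a model. Then, for any $0\le t_a<t_b$ and $\xi\ne0$, there is a smooth attack on $v$ alone that vanishes outside $[t_a,t_b]$, shifts the trajectory by $\xi\mathbf 1$ for all $t\ge t_b$, and is accepted by every observer.

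*Proof:* See Appendix A. ∎

Thus, in a 1-secure scheme, the circuits contained in models cover $\mathcal V$.

**Remark (Effect on the global-local architecture).** In Appendix A, the trajectories $z$ in (3) agree with $x$ up to time $t_a$, so knowledge of the initial state does not help. Since no local alarm occurs, the topology switch of [1] is never triggered. A covert attacker can then cancel the effect of $u$ on the global measurements indefinitely, as in [1, Prop. II.4]. The lower bounds below therefore apply to the local measurements of that architecture.

### B. Boundaries of Circuits

**Definition III.2 (Nondegenerate weights).** The weights are *$s$-nondegenerate* if $\det D[R,C]$ is a nonzero polynomial whenever $|R|=|C|\le s$ and there is a bijection $\pi:R\to C$ with $\pi(i)\in\mathcal N[i]$ for all $i$.

**Lemma III.3 (Genericity).** On every graph, almost all positive weights are $s$-nondegenerate for all $s$. If the girth exceeds $2s$, all positive weights are $s$-nondegenerate.

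**Lemma III.4 (Boundary of a union).** Let the weights be $s$-nondegenerate, and let $U$ be any union of circuits of size at most $s$. There is an injection $\rho:\mathcal N[U]\setminus\mathcal M\to U$ with $\rho(i)\in\mathcal N[i]$ for all $i$. In particular,
$$|\partial U\setminus\mathcal M|\le|U\cap\mathcal M|.\tag{5}$$

*Proof of both lemmas:* See Appendix B. ∎

Inequality (5) counts each monitored agent once, however many circuits use it. This makes it possible to handle overlapping models.

### C. System Partitioning

**Proposition III.5 (Cost of partitioning).** For $s$-nondegenerate weights,
$$\max\{m_f(N),\,b(s)/2\}\le p_f(s)\le m_f(N)+b(s).\tag{6}$$
The upper bound holds for all positive weights.

*Proof:* Consider a secure partition with boundary set $B$. By Proposition III.1, each cluster $P$ is a union of circuits. Since $B=\bigcup_P\partial P$, inequality (5) gives
$$|B\setminus\mathcal M|\le\sum_P|P\cap\mathcal M|=|\mathcal M|.$$
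Hence $b(s)\le2|\mathcal M|$, and (4) completes the lower bound.

For the upper bound, take a partition with $|B|=b(s)$. Monitor $B$ together with an optimal set $\mathcal M_0$ for the centralized observer. Suppose that cluster $P$ accepts $x$ through $z$. Set $w=x-z$ on $P$ and $w=0$ elsewhere. The signal $x-z$ vanishes at both ends of every edge leaving $P$, so
$$(\mathsf Dw)_P=u_P,\qquad(\mathsf Dw)_{\mathcal V\setminus P}=0.\tag{7}$$
Also $w_{\mathcal M_0}=0$, so the centralized observer accepts $w$. Its security forces $u_P=0$. If all clusters accept, then $u=0$. ∎

The two sides of (6) differ by a factor of at most three, which answers Problem 1.

### D. Overlapping Observers

Define $\Lambda(s)=\ln s+\ln(1+\ln s)+3$.

**Theorem III.6 (Lower bound for every local scheme).** For every graph with $s$-nondegenerate weights and every $f\ge1$,
$$m_f(s)\ge\frac{\kappa(s)}{\Lambda(s)}.\tag{8}$$

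*Proof:* See Appendix C. ∎

The bound does not depend on the degree or on the number of observers. The next theorem shows that the logarithm cannot be removed.

**Theorem III.7 (Networks on which overlap helps).** Let $\Delta\ge3$, let $s'\ge s\ge2(\Delta-1)$, and put $K=\lfloor\log_{\Delta-1}(s/2)\rfloor$. There is a connected $\Delta$-regular graph of girth greater than $2s'$ such that, for all positive weights,
$$m_{\Delta-1}(s)\le\frac NK,\qquad p_1(s')\ge\frac N4,\qquad\kappa(s')\ge\frac N4.\tag{9}$$
The first bound is achieved with at most $N/(2K)$ observers.

*Proof:* See Appendix D. ∎

Here $s'$ can be arbitrarily large compared with $s$. For $\Delta=3$, the example shows that $\Lambda(s)$ in (8) is optimal within a factor of $4\ln2+o(1)$ as $s\to\infty$.

**Corollary III.8 (Answer to Problem 2).** Let $\Delta\ge3$, $1\le f<\Delta$ and $s\ge2(\Delta-1)$. Over all graphs of maximum degree at most $\Delta$ with $s$-nondegenerate weights,
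$$\tfrac14\big\lfloor\log_{\Delta-1}(s/2)\big\rfloor\le\sup\frac{p_f(s)}{m_f(s)}\le1+(\Delta+1)\Lambda(s).$$
For fixed $\Delta$, the supremum is therefore $\Theta(\log s)$.

*Proof:* The upper bound follows from (1), (4), (6) and (8). For the lower bound, use Theorem III.7 with $s'=s$ and Lemma III.3. ∎

**Remark (Range of $f$).** If $f\ge\Delta$, every agent must be monitored, so the ratio equals one. Indeed, suppose $v\notin\mathcal M$ and let $g\ne0$ solve $D_{vv}(d/dt)g=0$. The trajectory $ge_v$ requires an attack only on the neighbors of $v$, and every observer accepts it with $z=0$.

## IV. Examples

**Case 1: Expanders.** Suppose that $|\partial U|\ge h|U|$ whenever $|U|\le N/2$. For $s\le N/4$ and $s$-nondegenerate weights,
$$m_1(s)\ge hN/4.$$
To see this, add circuits of a secure scheme one at a time until their union $U$ has at least $N/4$ agents. Then $|U|\le N/2$, and (5) gives $|\partial U|\le|\mathcal M|$. A constant fraction of the agents must be monitored even if every observer knows a quarter of the network.

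**Case 2: Lattices.** On lattices, overlap saves only a constant factor.

**Proposition IV.1 (Torus).** For each $d\ge2$ there are constants $c_d,C_d>0$ with the following property. On the torus $\mathbb Z_n^d$, with $1\le s\le c_dN$, $1\le f<2d$ and $s$-nondegenerate weights,
$$c_dNs^{-1/d}\le m_f(s)\le p_f(s)\le C_dNs^{-1/d}.$$

*Proof:* See Appendix E. ∎

**Case 3: Symmetric weights.** Let $s$ be even, and let $H$ be a connected cubic graph on $n$ vertices with girth greater than $s$. Arrange its vertices in $\lceil2n/s\rceil$ lists of length at most $s/2$. Let $L_0$ be the Laplacian of the disjoint paths defined by these lists.

Form a network on the $N=2n$ agents $(v,c)$, $c\in\{1,2\}$. For each edge $vv'$ of $H$, join both copies of $v$ to both copies of $v'$ with weight 1. For consecutive list entries $v,v'$ and each $c$, add 1 to the weight between $(v,c)$ and $(v',c)$. The maximum degree is at most 8. The network contains $H$, so the edge count in Step 4 of Appendix D gives $\kappa(s)\ge N/8$.

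Take the two copies of each list as a cluster, and monitor both copies of its ends. Suppose that a cluster accepts $x$ through $z$. Put $w=x-z$ and $y_v=w_{(v,1)}-w_{(v,2)}$. The outside inputs cancel, so along the list
$$\ddot y_v+\gamma\dot y_v+6\alpha y_v+\alpha(L_0y)_v=u_{(v,1)}-u_{(v,2)},$$
and $y$ vanishes at both ends. If only a copy of $v$ is attacked, solving these equations successively from each end toward $v$ gives $y=0$. Hence $u=0$.

Thus $p_1(s)\le4\lceil N/s\rceil$, although $b(s)\ge\kappa(s)\ge N/8$. For large $s$, the lower bounds in (6) and (8) both fail for these weights, so the nondegeneracy assumption cannot be dropped.

## V. Conclusions

For generic weights, detection by disjoint clusters needs a number of measurements at least proportional to the number of boundary agents. On bounded-degree networks, overlapping observers can reduce this cost by a factor of order $\log s$, and no local scheme can reduce it further. The results concern exact detectability. The residuals in Theorem III.7 use derivatives of order up to $2K$, and we have not bounded their sensitivity to noise. The best constant in (8) and the exact dependence on $\Delta$ in Corollary III.8 remain open.

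## Appendix A: Proof of Proposition III.1

For each model $S$, consider the following system in the unknown $w^S\in\mathbb R(\lambda)^N$:
$$w^S_{\mathcal M}=0,\qquad(Dw^S)_S=(e_v)_S.\tag{10}$$
If it had no solution, some left null vector of $D[S,\mathcal V\setminus\mathcal M]$ would be nonzero at $v$. Row $v$, together with a minimal set of other rows spanning it, would then be a circuit in $S$. So (10) is solvable. Choose a nonzero polynomial $q$ such that $qw^S$ is polynomial for every model $S$, and put $\delta=\det D$.

By the matrix-tree theorem, $\operatorname{adj}(\alpha\mathcal L)e_v=\tau\mathbf 1$ with $\tau>0$. If $q_k\lambda^k$ is the lowest-order term of $q$, the monomial $g_0(t)=\xi t^k/(\tau q_kk!)$ satisfies $q(d/dt)g_0=\xi/\tau$. Choose a smooth $g$ that vanishes for $t\le t_a$ and equals $g_0$ for $t\ge t_b$. For any attack-free trajectory $\bar x$, set
$$x=\bar x+\big(q\operatorname{adj}(D)e_v\big)(d/dt)\,g,\qquad u=e_v\,(\delta q)(d/dt)\,g.$$
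Then $\mathsf Dx=u$. For $t\le t_a$ we have $x=\bar x$ and $u=0$. For $t\ge t_b$ we have $x=\bar x+\xi\mathbf 1$, and $u=0$ because $\delta(0)=0$. Since $\xi\neq0$, uniqueness of solutions shows that the attack is nonzero.

Finally, by (10), the trajectory $z=x-(\delta qw^S)(d/dt)\,g$ satisfies (3). ∎

## Appendix B: Proofs of Lemmas III.3 and III.4

*Lemma III.3.* Nonzero terms of $\det D[R,C]$ correspond to bijections $\pi$ as in Definition III.2. The arcs $i\to\pi(i)$ split into disjoint paths from $R\setminus C$ to $C\setminus R$ and a permutation of the remaining set $T\subseteq R\cap C$.

Suppose that $R\cup C$ induces a forest. The paths form a flow with a unit source at each vertex of $R\setminus C$ and a unit sink at each vertex of $C\setminus R$. Such a flow is unique on a forest, so the paths and $T$ do not depend on $\pi$. Therefore
$$\det D[R,C]=\pm\det D[T,T]\prod_{ij\text{ on the paths}}\alpha a_{ij}.$$
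This is nonzero because $\det D[T,T]$ is monic. Since $|R\cup C|\le2s$, the claim for girth greater than $2s$ follows.

On an arbitrary graph, fix one $\pi$ and set all weights off its paths to zero. The same formula shows that the minor is a nonzero polynomial in $\lambda$ and the weights. It thus vanishes identically in $\lambda$ only on a null set of weights, and there are finitely many minors. ∎

*Lemma III.4.* First let $W$ be a circuit of size at most $s$. The nonzero columns of $D[W,\mathcal V\setminus\mathcal M]$ are indexed by $J=\mathcal N[W]\setminus\mathcal M$. If there were an injection $\pi:W\to J$ with $\pi(i)\in\mathcal N[i]$, nondegeneracy would make the rows independent. By Hall's theorem, some $W'\subseteq W$ therefore satisfies $|\mathcal N[W']\setminus\mathcal M|<|W'|$. Its rows are dependent, so $W'=W$ and $|J|\le|W|-1$.

A circuit has rank $|W|-1$, so $D[W,J]$ has full column rank. A nonzero term of a nonzero maximal minor gives the required injection $J\to W$.

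Now let $U=W_1\cup\dots\cup W_r$, with injections $\rho_1,\dots,\rho_r$. Define $\rho(i)=\rho_j(i)$, where $j$ is the first index with $i\in\mathcal N[W_j]$. Agents with the same index have distinct images. If $i'$ has a later index than $i$, then $\mathcal N[i']$ misses $W_j$. So $\rho(i')\notin W_j$, whereas $\rho(i)\in W_j$. Hence $\rho$ is injective and $|\mathcal N[U]\setminus\mathcal M|\le|U|$, which is (5). ∎

## Appendix C: Proof of Theorem III.6

Consider a 1-secure scheme with models of size at most $s$, and put $\mu=|\mathcal M|$.

*Step 1: A small cover.* By Proposition III.1, we can cover $\mathcal V$ by circuits $W_1,\dots,W_r$ of size at most $s$, each containing an agent outside the earlier ones. Each $W_j$ is the support of a left null vector of $D[\mathcal V,\mathcal V\setminus\mathcal M]$, and these vectors are independent. Since $D$ is invertible over $\mathbb R(\lambda)$, that null space has dimension $\mu$. Hence
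$$r\le\mu,\qquad N\le\mu s.$$

Let $n_v\ge1$ count the indices $j$ with $v\in W_j$, and let $n_v^+\ge n_v$ count those with $v\in\mathcal N[W_j]$. By (5),
$$\sum_{v\notin\mathcal M}(n_v^+-n_v)=\sum_j|\partial W_j\setminus\mathcal M|\le\mu s.\tag{11}$$

*Step 2: Random unions.* For $t>0$, select each circuit independently with probability $1-e^{-t}$. Let $U_t$ be the union of the selected circuits. Then
$$\phi(t):=\mathbb E\,|\partial U_t\setminus\mathcal M|=\sum_{v\notin\mathcal M}\big(e^{-n_vt}-e^{-n_v^+t}\big).$$
Inequality (11), inequality (5) and the bound $N\le\mu s$ give, respectively,
$$\phi(t)\le\mu st,\qquad \phi(t)\le\mu,\qquad \phi(t)\le\mu se^{-t}.$$
Put $t_*=1+\ln s$, and use these bounds on $(0,1/s]$, $[1/s,t_*]$ and $[t_*,\infty)$ in turn. The identity $\int_0^\infty(e^{-at}-e^{-bt})\,dt/t=\ln(b/a)$ yields
$$\sum_{v\notin\mathcal M}\ln\frac{n_v^+}{n_v}=\int_0^\infty\frac{\phi(t)}t\,dt\le\mu\big(1+\ln(st_*)+e^{-1}\big).\tag{12}$$

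*Step 3: A separator.* As in [12], order the circuits uniformly at random and assign each agent to the first circuit containing it. Let $X$ consist of the agents $v$ such that the first circuit meeting $\mathcal N[v]$ does not contain $v$.

If two neighbors are assigned to different circuits, the one assigned to the later circuit belongs to $X$. Each component of $\mathcal G-X$ thus lies in one circuit and has at most $s$ agents. Moreover,
$$\Pr(v\in X)=1-\frac{n_v}{n_v^+}\le\ln\frac{n_v^+}{n_v}.$$
Monitored agents contribute at most $\mu$ to $\mathbb E|X|$, and (12) bounds the contribution of the others. Therefore $\kappa(s)\le\mathbb E|X|\le\mu\Lambda(s)$. ∎

## Appendix D: Proof of Theorem III.7

*Step 1: The graph.* Call a $\Delta$-regular graph *layered* if its vertices split into $V_1,\dots,V_{2K}$, consecutive layers are joined by a perfect matching, and all other edges lie within layers.

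One such graph is obtained from $2K$ copies of the vertex set of the complete bipartite graph with $\Delta$ vertices on each side. Join corresponding vertices of consecutive copies. Insert $\Delta-1$ disjoint perfect matchings in each end layer and $\Delta-2$ in each other layer.

We increase the girth by the standard mod-2 covering construction. Given a graph with edge set $E$, form the graph on pairs $(v,\eta)$ with $\eta\in\mathbb F_2^E$. Each edge $e=vv'$ joins $(v,\eta)$ to $(v',\eta+\mathbf 1_e)$, where $\mathbf 1_e$ is the indicator of $e$. The new graph is again layered. Each of its cycles projects to a closed walk that never backtracks and uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

Iterating and taking a component gives a connected layered graph with girth greater than $\max\{2s',\Delta^{4K+1}\}$. Its layers have equal size. Monitor $\mathcal M=V_1\cup V_{2K}$, so that $|\mathcal M|=N/K$.

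*Step 2: The observers.* Write $v^+$ and $v^-$ for the neighbors of $v$ in the next and previous layers. In Steps 2 and 3, derivatives are taken in the sense of distributions on $(0,\infty)$.

Define a forward estimate $\hat x$ on $V_1,\dots,V_{K+1}$. Set $\hat x=x$ on $V_1$. For $k=1,\dots,K$ and $v\in V_k$, solve $(\mathsf D\hat x)_v=0$ for $\hat x_{v^+}$. This is possible because $v^+$ is the only neighbor of $v$ in $V_{k+1}$, and its coefficient is a nonzero constant.

The equations used to compute $\hat x_v$ are indexed by the set $T(v)$ defined by
$$T(v)=\emptyset\quad(v\in V_1),\qquad T(v^+)=\{v\}\cup\bigcup_{j\in\mathcal N[v]\setminus\{v^+\}}T(j).$$
By induction, every $z$ with $z_{\mathcal M}=x_{\mathcal M}$ and $(\mathsf Dz)_{T(v)}=0$ has $z_v=\hat x_v$. Since $T(v^-)\subseteq T(v)$, the largest size $t_k$ of these sets on layer $k$ satisfies $t_1=0$ and $t_{k+1}\le1+(\Delta-1)t_k$. Hence $t_{K+1}<(\Delta-1)^K$.

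Symmetrically, starting from $V_{2K}$, define a backward estimate $\check x$ and sets $T'(v)$ on $V_K,\dots,V_{2K}$. For each $v\in V_K$, use the model
$$S_v=T(v^+)\cup T'(v),\qquad|S_v|<2(\Delta-1)^K\le s.$$
There are at most $N/(2K)$ models. The model $S_v$ also contains $T(v)$ and $T'(v^+)$. So if its observer accepts $x$, then $\hat x=\check x$ at both $v$ and $v^+$.

*Step 3: Security.* Suppose that all observers accept $x$ and that the attacked set $F$ has at most $\Delta-1$ agents. The two estimates agree on $V_K\cup V_{K+1}$, so together they define one signal $z$ on $\mathcal V$. The forward estimate satisfies the attack-free equations on the first $K$ layers, and the backward estimate satisfies those on the last $K$. Thus $w=x-z$ obeys
$$\mathsf Dw=u,\qquad w_{\mathcal M}=0.$$

Let $Z=\{v:w_v\ne0\}$, and suppose that $Z\ne\emptyset$. Each $v\in Z$ lies outside $V_1$. The equation at $v^-$ shows that either $v^-\in F$, or some agent in $\mathcal N[v^-]\setminus\{v\}$ belongs to $Z$. Such an agent lies in a lower layer than $v$ and within distance two of it. Repeating the argument shows that all of $\mathcal N[Z]$ is within distance $4K$ of $F$. Therefore
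$$|\mathcal N[Z]|\le(\Delta-1)\sum_{k=0}^{4K}\Delta^k<\Delta^{4K+1}.$$

By the girth condition, the edges incident to $Z$ form a forest. Every vertex of $Z$ has degree $\Delta$ in this forest, so the forest has at least $\Delta$ leaves. A leaf $i$ lies outside $Z$ and has exactly one neighbor $j\in Z$, which gives $u_i=-\alpha a_{ij}w_j\ne0$. Then $|F|\ge\Delta$, a contradiction. Hence $w=0$ and $u=0$, which proves $m_{\Delta-1}(s)\le N/K$.

*Step 4: Partitions and separators.* Each cluster of size at most $s'$ induces a forest, in which every non-boundary agent has degree $\Delta\ge3$. At most half the vertices of a forest have degree three or more, so $b(s')\ge N/2$. By Lemma III.3, all positive weights are $s'$-nondegenerate. Proposition III.5 then gives $p_1(s')\ge N/4$.

If removing $X$ leaves components of size at most $s'$, it leaves a forest. Counting edges gives $\Delta N/2-\Delta|X|\le N-|X|$. Hence
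$$|X|\ge\frac{(\Delta-2)N}{2(\Delta-1)}\ge\frac N4.\qquad∎$$

## Appendix E: Proof of Proposition IV.1

*Lower bound.* We use a discrete form of the classical density estimate for minimal surfaces. Put
$$\theta=\frac1{d2^d},\qquad\varepsilon=\frac{\theta^{d-1}}2,\qquad R=\lceil s^{1/d}/\theta\rceil.$$
Choose $c_d$ small enough that $n>4R+3$. In a secure scheme, fix an agent $v$ and a circuit $W\ni v$ with $|W|\le s$. Let $Q_k$ be the cube of radius $k$ centered at $v$. Put $A_k=W\cap Q_{2k}$ and $y_k=|A_k|$.

The Loomis–Whitney inequality [15] states that the product of the sizes of the $d$ coordinate-hyperplane projections of a finite set $A\subset\mathbb Z^d$ is at least $|A|^{d-1}$. For $k<R$, every axis-parallel line meeting $A_k$ also meets $\partial A_k$. Hence $|\partial A_k|\ge y_k^{1-1/d}$. The injection of Lemma III.4 maps $\mathcal N[A_k]\setminus\mathcal M$ into $A_{k+1}$, so
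$$y_{k+1}\ge y_k+y_k^{1-1/d}-|\mathcal M\cap Q_{2k+1}|.$$

Suppose that $|\mathcal M\cap Q_{2k+1}|\le\varepsilon(k+1)^{d-1}$ for all $0\le k<R$. We have $y_0=1$ and $(k+2)^d-(k+1)^d\le d2^{d-1}(k+1)^{d-1}$. Induction then gives $y_k\ge\theta^d(k+1)^d$, so $y_R>s$, a contradiction.

Since $|Q_{2k+1}|\le4^d(k+1)^d$, every agent is therefore the center of a cube in which the monitored fraction is at least $\varepsilon/(4^dR)$. Select disjoint cubes greedily, in order of decreasing radius. Tripling their radii covers the torus, so the selected cubes contain at least $N/3^d$ agents. Hence $|\mathcal M|\ge\varepsilon N/(12^dR)$, which is the lower bound after decreasing $c_d$ if necessary.

*Upper bound.* Let $\ell=\lfloor s^{1/d}\rfloor<n$. Cut each coordinate into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. Use the resulting boxes as clusters and monitor their boundary agents, of which there are at most $4dN/\ell$.

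If a box $P$ accepts, we obtain a signal $w$ that satisfies (7) and is supported on non-boundary agents of $P$. Suppose that $w\ne0$. In each of the $2d$ signed coordinate directions, take an extreme point of the support and move one step further. This gives $2d$ distinct agents of $P$, each outside the support and with exactly one neighbor in it. By (7), all of them are attacked, which contradicts $f<2d$. Hence $u_P=0$ for every accepting box, and the scheme is $f$-secure. ∎
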